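# Sharp Bounds on the Cost of Controlling a Reaction-Diffusion Epidemic Model with Noncompliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the cost can be made in the control problem of Bongarti, Parkinson and Wang, where a disease and noncompliance with public health measures spread together through a domain in $\mathbb R^n$. Let the compliant diffusivities be of order $d\le1$, let the birth and death rates be of order $\delta$, and fix the remaining data, with noncompliant susceptible and infectious individuals present initially. If noncompliance is penalized, $\delta$ is small and the horizon $T$ is large, the optimal cost is comparable to $\sqrt T+(\sqrt\delta+d^{n/(2n+2)})T$. If $d$ and the initial infection are also small, the least control effort that prevents a supercritical outbreak is comparable to $\log T+(\delta+d^{n/(n+2)})T$. In both problems, spatially uniform controls cost at least a constant times $T$. The lower bounds cover all measurable controls, and are matched by gathering the population into a small compliant refuge. Finally, we consider homogeneous data with compliant births and no penalty on infections. If noncompliant individuals diffuse $K\ge4$ times as fast as compliant ones, spatial targeting lowers the long-run cost by a factor of at most $(1+\sqrt K)/2$, and this constant is optimal.

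## 1 Introduction

The COVID-19 pandemic showed that non-pharmaceutical interventions (NPIs) work only as well as people follow them, and that maintaining compliance for a long time is expensive. A model which includes this behavior should therefore tell a policy-maker how much of the expense is unavoidable.

In [3, 8], noncompliance with NPIs is treated as a social contagion which spreads by mass action alongside the disease. Bongarti, Parkinson and Wang [4] add three distributed controls to the reaction-diffusion model of [8]. They study wellposedness, existence of optimal controls and first-order conditions, and they compute the relative cost reduction in several simulations. They close by asking, for a variant of their model, whether compliant and noncompliant populations can segregate and whether controls can guide them to different areas. Ngo, Parkinson and Wang [7] have since studied a spatially homogeneous version. To our knowledge, no bounds on the order of the optimal cost are available for the spatial problem.

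The closest earlier results concern diffusive SIS models, which have the same structure as the exchange between compliance and noncompliance. Allen, Bolker, Lou and Nevai [1] discovered that slowing the susceptible population can suppress an infection when low-risk sites are present. For mass action, this effect and its limitations are studied in [5, 10, 11]. Our constructions use their mechanism, together with the idea of acting only on a subregion, which is familiar from regional control [2]. The SIS results concern a given, time-independent environment. Here the environment is chosen by the policy-maker, may vary arbitrarily in space and time, and must be paid for.

In this manuscript, we prove matching upper and lower bounds on the cost for long horizons and slow demography, with explicit dependence on the mobility of the compliant population. We also find the exact worst-case gain from spatial targeting in a homogeneous compliance problem with mobility ratio at least four. The next subsection recalls the model and states our assumptions. Section 2 contains estimates valid for every control. Section 3 proves the main results, Theorems 3.2, 3.4 and 3.5. Section 4 discusses their meaning for the model, and Section 5 lists some remaining questions.

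### 1.1 The Model

Let $\Omega\subset\mathbb R^n$ be a bounded connected smooth domain or a rectangular box. After rescaling space, we take $|\Omega|=1$. Put $Q_t=\Omega\times(0,t)$. An unlabeled $\int$ or $\|\cdot\|_p$ refers to $\Omega$, and $\langle f\rangle$ is the average of $f$ over $Q_T$.

The compliant susceptible, infectious and recovered densities are $S,I,R$, and an asterisk marks their noncompliant counterparts. We write
$$y=(y_1,\dots,y_6)=(S,I,R,S^*,I^*,R^*),$$
$$N=S+I+R,\qquad N^*=S^*+I^*+R^*,\qquad \rho=N+N^*.$$
A *control* is a measurable map $u=(\alpha,\mu,\nu):Q_T\to[\underline\alpha,1]\times[0,\bar\mu]\times[0,\bar\nu]$. Here $\alpha$ reduces mixing among the compliant, $\mu$ slows the spread of noncompliance, and $\nu$ restores compliance. The *baseline* value is $(\underline\alpha,0,0)$. With $a=1-\alpha$, $m=\bar\mu-\mu$ and $I_M=aI+I^*$, the system of [4] is
$$
\begin{aligned}
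(\partial_t-d_1\Delta)S&=\xi b-\beta aSI_M-mSN^*+\nu S^*-\delta S,\\
(\partial_t-d_2\Delta)I&=\beta aSI_M-\gamma I-mIN^*+\nu I^*-\delta I,\\
(\partial_t-d_3\Delta)R&=\gamma I-mRN^*+\nu R^*-\delta R,\\
(\partial_t-d_4\Delta)S^*&=(1-\xi)b-\beta S^*I_M+mSN^*-\nu S^*-\delta S^*,\\
(\partial_t-d_5\Delta)I^*&=\beta S^*I_M-\gamma I^*+mIN^*-\nu I^*-\delta I^*,\\
(\partial_t-d_6\Delta)R^*&=\gamma I^*+mRN^*-\nu R^*-\delta R^*,
\end{aligned}\tag{1}
$$
with zero-flux boundary conditions and bounded nonnegative initial data. We have $\xi,\underline\alpha\in[0,1]$, and all other constants are positive.

For every control, (1) has a unique bounded nonnegative solution on $Q_T$ ([4, §2]; see also [8, 9]). This is the only result we use from [4].

For $\lambda_1,\lambda_2\ge0$ and $\zeta>0$, the *effort* and the *cost* from [4, §3.1] are
$$
\mathcal C(u)=\iint_{Q_T}\big((\alpha-\underline\alpha)^2+\mu^2+\nu^2\big),\qquad
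J(u)=\iint_{Q_T}\big(\lambda_1(I+I^*)+\lambda_2N^*\big)+\frac\zeta2\,\mathcal C(u).
$$
Our statements concern infima and do not require that they be attained. We denote the cumulative new infections and the cumulative noncompliance by
$$\mathcal I(t)=\iint_{Q_t}\beta(aS+S^*)I_M,\qquad X(t)=\iint_{Q_t}N^*.$$

Except in Section 3.4, we make the following assumption.

**Assumption 1.1.** We have $(d_1,d_2,d_3)=d\,(\kappa_1,\kappa_2,\kappa_3)$ and $b=\delta b_0(x)$, where $\kappa_i>0$ and $0\le b_0\in L^\infty(\Omega)$. None of $b_0,S_0^*,I_0^*$ vanishes identically. The parameters $d,\delta\in(0,1]$ and $T\ge2$ vary, while all other data are fixed.

Positive constants $c,C$ may depend on the fixed data, but never on $d,\delta,T$ or the control. We write $f\asymp g$ when $cg\le f\le Cg$, and we set $\sigma=\delta+1/T$.

## 2 Estimates with fixed controls

The lower bounds rest on two facts. Compliance can be maintained cheaply only if the compliant population is concentrated, and concentrating it requires noncompliance. We make these precise in a series of lemmas.

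Let $M_-$ be the smaller of $\int\rho(\cdot,0)$ and $\int b_0$, and let $M$ be a fixed upper bound for both.

**Lemma 2.1.** *For $t\in[0,T]$, we have $M_-\le\int\rho\le M$ and*
$$\mathcal I(t)+\iint_{Q_t}(I+I^*)\le C(1+\delta t),$$
*where $C$ depends only on $M$ and $\gamma$.*

*Proof.* Adding equations and integrating gives $(\int\rho)'=\delta\int(b_0-\rho)$, as well as
$$\Big(\int(S+S^*)\Big)'=\delta\int(b_0-S-S^*)-\mathcal I'\tag{2}$$
and $(\int(I+I^*))'=\mathcal I'-(\gamma+\delta)\int(I+I^*)$. The claims follow by integrating these in turn. ∎

**Lemma 2.2.** *For $t\in[1,T]$,*
$$\iint_{Q_t}mN+\int_1^t\!\!\int\big(|\nabla\log S^*|^2+|\nabla\log R^*|^2\big)\le C\Big(1+\delta t+\iint_{Q_t}\nu\Big),\tag{3}$$
$$\beta\iint_{Q_t}S^*\le\gamma t+C\Big(1+\delta t+\iint_{Q_t}\nu\Big).\tag{4}$$

*Proof.* The heat semigroups are contractions on $L^\infty$, so
$$\|y(t)\|_\infty\le\|y(0)\|_\infty+C\int_0^t(1+\|y\|_\infty^2).$$
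Hence $|y|\le C$ up to a time $t_1\in(0,1]$ independent of $d,\delta,u$. On $[0,t_1]$, we therefore have
$$(\partial_t-d_4\Delta+C)S^*\ge0,\qquad(\partial_t-d_5\Delta+C)I^*\ge0,\qquad(\partial_t-d_6\Delta+C)R^*\ge\gamma I^*.$$
Positivity of the Neumann heat kernel gives $S^*,I^*,R^*\ge c$ at time $t_1$. By comparison, each has a positive infimum on $\Omega\times[t_1,T]$, so we may test its equation with its reciprocal. Since $N^*\ge S^*$, $N^*\ge R^*$ and $I_M\ge I^*$, we find
$$
\begin{aligned}
\Big(\int\log S^*\Big)'&\ge\int\big(d_4|\nabla\log S^*|^2+mS-\beta I_M-\nu-\delta\big),\\
\Big(\int\log R^*\Big)'&\ge\int\big(d_6|\nabla\log R^*|^2+mR-\nu-\delta\big),\\
\Big(\int\log I^*\Big)'&\ge\int\big(\beta S^*-\gamma-\nu-\delta\big).
\end{aligned}
$$
By Jensen's inequality, the integral of each logarithm is at most $\log M$. Now integrate over $(t_1,t)$. Lemma 2.1 bounds the integrals of $I_M$ and $mI$, and also the contribution of $(0,t_1)$. ∎

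The next lemma uses the $L^2$ form of the duality method for systems with mass control; see [9].

**Lemma 2.3.** *For $t\in[0,T]$,*
$$\iint_{Q_t}NN^*\le C\big(1+(\delta+d)t+X(t)\big).$$

*Proof.* Put $w=\sum_i d_iy_i$, so that $\rho_t-\Delta w=\delta(b_0-\rho)$. Let $v$ be the mean-zero Neumann solution of $-\Delta v=\rho-\int\rho$. Testing with $v$ gives
$$\tfrac12\big(\|\nabla v\|_2^2\big)'+\delta\|\nabla v\|_2^2+\int w\Big(\rho-\int\rho\Big)=\delta\int b_0v.\tag{5}$$
By Poincaré's inequality, the right side is at most $\delta\|\nabla v\|_2^2+C\delta$. Thus
$$\iint_{Q_t}w\rho\le M\iint_{Q_t}w+C(1+\delta t).$$
To finish, note that $w\rho\ge cNN^*$ and $\int w\le C(d+\int N^*)$. ∎

We can now bound the concentration of the compliant population.

**Theorem 2.4.** *For $t\in[0,T]$,*
$$\|N(t)\|_2^2+d\iint_{Q_t}|\nabla N|^2+\delta\iint_{Q_t}N^2\le C\big(1+(\delta+d)t+X(t)\big).\tag{6}$$
*Consequently, $V=\langle N^2\rangle$ satisfies*
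$$\sigma V+d\,V^{1+2/n}\le C\big(\sigma+d+\langle N^*\rangle\big).\tag{7}$$

*Proof.* As in [4, §2], we pass to partial sums $P_j=y_1+\dots+y_j$. For $j=1,2,3$,
$$\partial_tP_j-d\,\Delta\Big(\kappa_jP_j+\sum_{i<j}(\kappa_i-\kappa_{i+1})P_i\Big)+\delta P_j\le\delta b_0+\bar\nu N^*.$$
Multiply by $\tau^jP_j$, where $\tau\in(0,1)$, then integrate and sum. For $i<j$,
$$\tau^j|\nabla P_i||\nabla P_j|\le\tfrac12\sqrt\tau\,\big(\tau^i|\nabla P_i|^2+\tau^j|\nabla P_j|^2\big).$$
The cross terms are therefore absorbed for a small $\tau$ depending only on the $\kappa_i$. Since $0\le P_j\le N$, we obtain
$$\sum_{j=1}^3\tau^j\Big(\tfrac12\big(\|P_j\|_2^2\big)'+c\,d\,\|\nabla P_j\|_2^2+\delta\|P_j\|_2^2\Big)\le C\Big(\delta+\int NN^*\Big).$$
Integrating in time and applying Lemma 2.3 proves (6), because $P_3=N$.

The first and third terms in (6) bound $V/T$ and $\delta V$ by the right side of (7). For the remaining term, we use Nash's inequality [6] in its standard form on $\Omega$:
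$$\|f\|_2^{2+4/n}\le C\big(\|\nabla f\|_2^2+\|f\|_1^2\big)\|f\|_1^{4/n}.$$
Together with Jensen's inequality in time, it gives $V^{1+2/n}\le C(\langle|\nabla N|^2\rangle+1)$. The second term in (6) now yields (7). ∎

## 3 Optimal Control

### 3.1 Construction of a refuge

A *refuge* is a region where $\mu=\bar\mu$ and $\nu=\bar\nu$. Noncompliant individuals who enter it may become compliant, after which they move slowly and tend to remain there. We quantify this with a linear functional of the state.

Let $\chi(\cdot,t)\in C_c^\infty(\Omega)$ be nonnegative, Lipschitz in $t$ and supported in the refuge, with $\int\chi=1$. Let $\psi$ be the mean-zero Neumann solution of $\Delta\psi=1-\chi$. For $i\in\{1,2,3\}$, write the equations for $(P,P^*)=(y_i,y_{i+3})$ as
$$(\partial_t-d_i\Delta)P=g-q,\qquad(\partial_t-d_{i+3}\Delta)P^*=g^*+q,\qquad q=mPN^*-\nu P^*.$$
Set $\phi^*=\psi/d_{i+3}$ and $\phi=\phi^*+\chi/\bar\nu$. Then
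$$d_{i+3}\Delta\phi^*=1-\chi,\qquad(\phi^*-\phi)q=\chi P^*.$$
Testing the two equations with $\phi$ and $\phi^*$ gives
$$\Big(\int(\phi P+\phi^*P^*)\Big)'=\int P^*+d_i\int P\Delta\phi+\int\big(\phi g+\phi^*g^*+\phi_tP+\phi^*_tP^*\big).\tag{8}$$

Fix $x_0\in\Omega$ and $\theta_0\in(0,1]$ such that the closed ball of radius $\theta_0^{1/n}$ about $x_0$ lies in $\Omega$. Let $B_\theta$ be the ball of radius $\theta^{1/n}$ about $x_0$.

**Proposition 3.1.** *Let $\theta:[0,T]\to(0,\theta_0]$ be Lipschitz and nonincreasing. Suppose that $\mu=\bar\mu$ and $\nu=\bar\nu$ on $B_{\theta(t)}$ at each time $t$, the control being otherwise arbitrary. Then*
$$X(t)\le\frac{C}{\theta(t)}\Big(1+t\big(\delta+d\,\theta(t)^{-2/n}\big)\Big).$$
*The constant is independent of $\theta$, and depends on the initial data only through $M$.*

*Proof.* Take $\chi=\theta^{-1}\chi_0(\theta^{-1/n}(x-x_0))$, where $\chi_0$ is a fixed smooth probability density compactly supported in the unit ball. The mean-zero Neumann solution operator is bounded on $L^\infty$. Hence
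$$|\phi|+|\phi^*|\le C/\theta,\qquad|\Delta\phi|\le C\theta^{-1-2/n},\qquad|\phi_t|+|\phi_t^*|\le C(1/\theta)'.$$
The terms $g,g^*$ consist of births, deaths, infections and recoveries, so Lemma 2.1 gives $\iint_{Q_t}(|g|+|g^*|)\le C(1+\delta t)$. Integrate (8) over $(0,t)$, use $\int\rho\le M$ and the monotonicity of $\theta$, and sum over $i$. ∎

### 3.2 The optimal cost

The main result of this subsection identifies the order of the optimal cost in terms of
$$\varepsilon=T^{-1/2}+\delta^{1/2}+d^{\,n/(2n+2)}\in(0,3].$$

**Theorem 3.2 (Optimal cost).** *Suppose that Assumption 1.1 holds and $\lambda_2>0$. There is $\sigma_0>0$ such that, whenever $\delta+1/T\le\sigma_0$ and $d\in(0,1]$,*
$$\inf_uJ(u)\asymp\varepsilon T.$$
*In the same range, every control whose component $\mu$ is independent of $x$ has $J(u)\ge cT$.*

*Proof.* For the upper bound, take the fixed refuge $B_\theta$ with $\theta=\theta_0\varepsilon/3$. Put $\mu=\nu=0$ outside it and $\alpha\equiv\underline\alpha$. Lemma 2.1 and Proposition 3.1 give
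$$J(u)/T\le C\big(\sigma+\sigma/\theta+d\,\theta^{-1-2/n}+\theta\big)\le C\varepsilon,$$
since $\sigma\le\varepsilon^2$ and $d\le\varepsilon^{2+2/n}$.

For the lower bound, take any control and put
$$j=\langle N^*+\mu^2+\nu^2\rangle\le CJ(u)/T.$$
We have $\langle N\rangle\ge M_--j$ and $\langle\nu\rangle\le\sqrt j$. Thus (3) implies
$$\bar\mu M_-\le\langle\mu N\rangle+C(\sigma+j+\sqrt j).\tag{9}$$
Choose $\sigma_0,j_0>0$ so that the last term is at most $\bar\mu M_-/2$ when $\sigma\le\sigma_0$ and $j\le j_0$.

If $j\le j_0$, then $\bar\mu M_-/2\le\langle\mu N\rangle\le\sqrt{jV}$, so $V\ge c/j$. After decreasing $j_0$, this makes $V$ large enough that $C(\sigma+d)$ can be absorbed into the left side of (7). We obtain
$$\sigma j^{-1}+d\,j^{-1-2/n}\le Cj.$$
Hence $\sigma\le Cj^2$ and $d\le Cj^{2+2/n}$, which gives $j\ge c\varepsilon$. If instead $j>j_0$, then $j\ge j_0\varepsilon/3$.

Finally, if $\mu=\mu(t)$, then $\langle\mu N\rangle\le M\sqrt j$, and (9) forces $j\ge c$. ∎

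The relative cost reduction of [4] is $\mathrm{RelCR}=1-\inf J/J(\underline\alpha,0,0)$. The following corollary says how close it can come to one. It also shows that, for small $\varepsilon$, every control within a fixed factor of optimal must build a region resembling a refuge.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, $1-\mathrm{RelCR}\asymp\varepsilon$. Moreover, if $J(u)\le\Lambda\inf J$, then the set $G=\{\mu>\bar\mu/2\}\subset Q_T$ satisfies*
$$|G|\le C_\Lambda\,\varepsilon T,\qquad\iint_{Q_T}N^*+\iint_{Q_T\setminus G}N\le C_\Lambda\sqrt\varepsilon\,T.$$

*Proof.* Theorem 3.2 and the mass bound give $J(\underline\alpha,0,0)\asymp T$, proving the first claim. The bounds on $|G|$ and $\iint N^*$ follow from $J(u)\le C\Lambda\varepsilon T$. Outside $G$ we have $m\ge\bar\mu/2$, so (3) gives $\iint_{Q_T\setminus G}N\le CT(\sigma+\langle\nu^2\rangle^{1/2})\le C_\Lambda\sqrt\varepsilon\,T$. ∎

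### 3.3 The cost of preventing an outbreak

For fixed $\lambda_1$, Lemma 2.1 shows that infections do not affect the order of the cost in Theorem 3.2. We next consider a policy-maker who places no penalty on noncompliance but insists that no outbreak occur. Put
$$s_0=\min\Big\{\int(S_0+S_0^*),\ \int b_0\Big\}.$$
The constraint below allows too few infections to reach herd immunity.

**Theorem 3.4 (Least effort of prevention).** *Suppose that Assumption 1.1 holds and $\beta s_0>\gamma$, and fix $0<\eta<s_0-\gamma/\beta$. There is $\iota>0$, depending only on $\eta$ and the fixed data other than $I_0,I_0^*$, with the following property. If $\|I_0+I_0^*\|_\infty\le\iota$, then for all sufficiently small $d,\delta$ and $1/T$,*
$$\inf\{\mathcal C(u):\mathcal I(T)\le\eta\}\asymp\log T+\big(\delta+d^{\,n/(n+2)}\big)T.$$
*In the same range, every control with $\mathcal I(T)\le\eta$ and $\mu$ independent of $x$ has $\mathcal C(u)\ge cT$.*

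*Proof.* Write $h_0=\delta+d^{n/(n+2)}$.

**Step 1: the lower bound.** If $\mathcal I(T)\le\eta$, variation of constants in (2) gives $\int(S+S^*)\ge s_0-\eta$ on $[0,T]$. By (4),
$$\iint_{Q_t}N\ge(s_0-\eta-\gamma/\beta)\,t-C\Big(1+\delta t+\iint_{Q_t}\nu\Big).$$
Combining this with (3), and taking $\delta$ small, we find
$$F(t):=\iint_{Q_t}(\mu N+\nu)\ge ct-C\qquad(0\le t\le T).\tag{10}$$
In particular, $F(T)\ge cT$ for large $T$.

The right side of (7) is bounded, so $V+1\le C/h_0$. The Cauchy–Schwarz inequality then gives
$$cT^2\le F(T)^2\le\mathcal C(u)\,T(V+1)\le C\,\mathcal C(u)\,T/h_0.$$
Thus $\mathcal C(u)\ge ch_0T$.

Next, (6) gives $\|N(t)\|_2^2\le C(1+t)$. Integrating by parts and using (10), we have for large $T$
$$c\log T\le\int_0^T\frac{F'(t)}{1+t}\,\mathrm dt\le\mathcal C(u)^{1/2}\Big(\int_0^T\frac{\|N(t)\|_2^2+1}{(1+t)^2}\,\mathrm dt\Big)^{1/2}\le C\big(\mathcal C(u)\log T\big)^{1/2}.$$
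Hence $\mathcal C(u)\ge c\log T$ as well. If $\mu=\mu(t)$, then $F(T)^2\le CT\,\mathcal C(u)$, and so $\mathcal C(u)\ge cT$.

**Step 2: a shrinking refuge.** We may assume $\|I_0+I_0^*\|_\infty\le1$, and choose $M$ to work for all such data. In Steps 2 and 3, the constants are then independent of $I_0,I_0^*$.

Let $A\ge1$ be a constant to be fixed in Step 3. Take $d,\delta$ so small that $Ah_0\le\min\{\theta_0/2,1/A\}$, and define
$$\theta(t)=\min\Big\{\theta_0,\ A\Big(\frac1{1+t}+h_0\Big)\Big\}.$$
Also put
$$L=\max\{12M,\|S_0^*\|_\infty,\|b_0\|_\infty\},\qquad\ell=\frac{\gamma}{24\beta},\qquad\varphi(s)=\min\{1,(s-1)_+\}.$$
We use the feedback
$$\alpha=\underline\alpha+(1-\underline\alpha)\varphi(S/\ell),\qquad
(\mu,\nu)=\begin{cases}(\bar\mu,\bar\nu)&\text{in }B_{\theta(t)},\\ (\bar\mu\,\varphi(N^*/L),\,0)&\text{elsewhere.}\end{cases}$$
The resulting reaction terms are locally Lipschitz in $y$, uniformly in $(x,t)$, so there is a maximal solution. It solves (1) for the control which it generates, extended if necessary by the baseline value. It is therefore bounded, and exists on $[0,T]$.

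This solution satisfies
$$aS\le2\ell,\qquad mN^*\le2\bar\mu L,\qquad S^*\le2L.\tag{11}$$
The first two bounds are immediate. For the third, observe that where $S^*>2L$ we have $m=0$, so the reaction term for $S^*$ is at most $\delta(b_0-S^*)\le0$. Testing with $(S^*-2L)_+$ proves the bound.

For $t\ge2A/\theta_0$, we have $\theta(t)=A((1+t)^{-1}+h_0)$, and hence $\delta+d\,\theta(t)^{-2/n}\le h_0$. Proposition 3.1 then gives $X(t)\le C(1+t)/A$. For earlier times, $X(t)\le2AM/\theta_0$. Also $\int_0^t\theta\le A\log(1+t)+t/A$. Altogether,
$$X(t)+\int_0^t\theta\le Ct/A+C_A\qquad(0\le t\le T),\tag{12}$$
where $C$ is independent of $A$.

**Step 3: the infection decays.** Let $E=\|I\|_2^2+\|I^*\|_2^2$ and $W=\nu+mN^*+\beta S^*$. By (11), $0\le W\le C$. The equations for $I,I^*$ and Young's inequality yield
$$
\begin{aligned}
\tfrac12E'+d_5\|\nabla I^*\|_2^2+\gamma E&\le2\beta\ell\int(I+I^*)I+\int W(I+I^*)I^*\\
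&\le\frac\gamma4E+C_1\int W(I^*)^2.
\end{aligned}
$$
Fix a finite $r>\max\{1,n/2\}$. By the inequalities of Hölder and Sobolev,
$$\int W(I^*)^2\le C\|W\|_r\|I^*\|_{H^1}^2\le C\|W\|_1^{1/r}\|I^*\|_{H^1}^2.$$
Consequently, there is a constant $w_0>0$ such that $E'\le-\gamma E$ whenever $\|W\|_1\le w_0$. At all other times, $E'\le(C-\gamma)E$ because $W$ is bounded. In both cases,
$$E'\le(-\gamma+C\|W\|_1)E.$$

Since $\|W\|_1\le C(\theta+\int N^*)$, Gronwall's inequality and (12) give
$$E(t)\le E(0)\exp(-\gamma t+Ct/A+C_A).$$
Fix $A$ so that $C/A\le\gamma/2$. Using (11) again,
$$\mathcal I(T)\le2\beta(\ell+L)\iint_{Q_T}(I+I^*)\le C\sqrt{E(0)}\le C\iota.$$
This is at most $\eta$ for a suitable $\iota\in(0,1]$.

**Step 4: the effort.** Put $\Theta=\log T+h_0T$. The control equals its baseline value outside the union of the following subsets of $Q_T$:
$$G_1=\{x\in B_{\theta(t)}\},\qquad G_2=\{N^*>L\},\qquad G_3=\{S>\ell\}\setminus(G_1\cup G_2).$$
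It suffices to show that each has measure at most $C\Theta$. This holds for $G_1$ by the definition of $\theta$. It follows that the right side of (3), at $t=T$, is at most $C\Theta$. On $G_3$ we have $mN\ge\bar\mu\ell$, so (3) gives $|G_3|\le C\Theta$.

On $G_2$, one of $S^*,I^*,R^*$ exceeds $4M$. Lemma 2.1 gives $|\{I^*>4M\}|\le C\Theta$. Let $P^*$ be $S^*$ or $R^*$. At each time, $f=(\log(P^*/(2M)))_+$ vanishes on at least half of $\Omega$, because $\int P^*\le M$. Poincaré's inequality for such functions gives
$$(\log2)^2\,|\{x:P^*>4M\}|\le\int f^2\le C\int|\nabla\log P^*|^2.$$
Integrating over $(1,T)$ and applying (3), we obtain $|G_2|\le1+C\Theta\le C\Theta$. ∎

### 3.4 The value of spatial targeting

The preceding theorems show that uniform controls can be arbitrarily far from optimal when compliant individuals move slowly. We now bound this loss in terms of the mobility ratio alone. In place of Assumption 1.1, suppose the following.

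**(H)** We have $d_1=d_2=d_3=d$ and $d_4=d_5=d_6=Kd$, with $K>1$. The initial data are constant, with total density $Y$ and $N_0^*>0$. Also $b\equiv\delta Y$, $\xi=1$ and $\lambda_1=0$.

No smallness of $d$ or $\delta$ is assumed. Let $\mathcal V=\liminf_{T\to\infty}T^{-1}\inf_uJ(u)$, and define $\mathcal V_{\rm unif}$ in the same way using controls which depend only on $t$.

**Theorem 3.5 (Gain from spatial targeting).** *Under* (H), *with $k=\sqrt{\max\{K,4\}}$,*
$$\mathcal V_{\rm unif}\le\frac{1+k}{2}\,\mathcal V.$$
*For each $K\ge4$ and each $\Omega$, no smaller constant is valid for all values of the other parameters.*

*Proof.* **The inequality.** Identity (5) still holds, now with $\int\rho=Y$, $v(\cdot,0)=0$ and $\int b_0v=0$. Put $z=N+KN^*$, and take covariances with respect to $\langle\cdot\rangle$. Integrating (5) gives $\operatorname{Cov}(\rho,z)\le0$. Since $K\rho=z+(K-1)N$, it follows that $\operatorname{Cov}(N,z)\le0$. With $p=\langle N^*\rangle/Y$, we deduce
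$$\langle N^2\rangle\le\langle Nz\rangle\le\langle N\rangle\langle z\rangle\le Y^2D(p),\qquad D(p)=(1-p)\big(1+(k^2-1)p\big).\tag{13}$$

Next, $(\partial_t-Kd\,\Delta)N^*=(mN-\nu-\delta)N^*$. Testing with $1/N^*$ gives
$$\bar\mu\langle N\rangle\le\langle\mu^2\rangle^{1/2}\langle N^2\rangle^{1/2}+\langle\nu\rangle+\delta+T^{-1}\log(Y/N_0^*).\tag{14}$$

Choose horizons tending to infinity, and controls, along which $J/T\to\mathcal V$. Passing to a subsequence, assume that
$$\langle N^*\rangle/Y\to p,\qquad\langle\mu^2\rangle/\bar\mu^2\to\vartheta,\qquad\langle\nu\rangle\to\nu_0.$$
Set $c_N=\lambda_2Y$, $c_\mu=\zeta\bar\mu^2/2$ and $p_0=1-(\nu_0+\delta)/(\bar\mu Y)<1$. Then (13), (14) and Jensen's inequality imply
$$p_0-p\le\sqrt{\vartheta D(p)},\qquad\mathcal V\ge c_Np+c_\mu\vartheta+\tfrac\zeta2\nu_0^2.\tag{15}$$

Under a constant control $(\underline\alpha,\mu_0,\nu_0)$, the solution is independent of $x$ and satisfies
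$$(N^*)'=N^*\big((\bar\mu-\mu_0)(Y-N^*)-\nu_0-\delta\big).$$
For $\mu_0=0$, we have $N^*\to Y(p_0)_+$. If $p_0\le p$, this already gives $\mathcal V_{\rm unif}\le\mathcal V$.

Suppose then that $p<p_0$. The choice $\mu_0=\bar\mu p_0$ gives $N^*\to0$. Using the better of the two constant controls,
$$\mathcal V_{\rm unif}\le c_0+\tfrac\zeta2\nu_0^2,\qquad c_0=\min\{c_Np_0,\ c_\mu p_0^2\}.$$
Let $s=p/p_0\in[p,1)$. By (15), $c_Np+c_\mu\vartheta\ge c_0\big(s+(1-s)^2/D(p)\big)$. Moreover,
$$
\begin{aligned}
s+\frac{(1-s)^2}{D(p)}&\ge s+\frac{2(1-s)}k-\frac{D(p)}{k^2}\\
&\ge p+\frac{2(1-p)}k-\frac{D(p)}{k^2}
=\frac2{k+1}+\frac{k^2-1}{k^2}\Big(p-\frac1{k+1}\Big)^2.
\end{aligned}
$$
The first step is the arithmetic-geometric mean inequality, and the second uses $s\ge p$ and $k\ge2$. Therefore $\mathcal V\ge\frac2{k+1}\mathcal V_{\rm unif}$.

**Optimality of the constant.** Let $K=k^2\ge4$, and fix $Y,\bar\mu,\zeta,\lambda_2$ with $c_N=c_\mu=1$. Put $e=(\bar\nu+\delta)/(\bar\mu Y)$.

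For uniform controls we have $\rho\equiv Y$, so $\langle N^2\rangle\le Y\langle N\rangle$. Passing to the limit in (14) along a sequence realizing $\mathcal V_{\rm unif}$ gives
$$1-p-e\le\sqrt{\vartheta(1-p)}\le\tfrac12(\vartheta+1-p).$$
Hence $\mathcal V_{\rm unif}\ge p+\vartheta\ge1-2e$.

Given $\tau\in(0,1)$, choose $\chi\in C_c^\infty(\Omega)$ with
$$0\le\chi\le k+1,\qquad\int\chi=1,\qquad|\operatorname{supp}\chi|\le\frac1{k+1}+\tau.$$
Make $\operatorname{supp}\chi$ a refuge, with $\mu=\nu=0$ elsewhere and $\alpha\equiv\underline\alpha$. Identity (8) applies to $(P,P^*)=(N,N^*)$, with $g=\delta(Y-N)$ and $g^*=-\delta N^*$. Here
$$d\,\Delta\phi=\frac{1-\chi}{k^2}+\frac d{\bar\nu}\Delta\chi\ge-\frac1k-\frac d{\bar\nu}\|\Delta\chi\|_\infty.$$
Integrating (8), we find that $p=\langle N^*\rangle/Y$ satisfies
$$p\le\frac{1-p}k+\frac d{\bar\nu}\|\Delta\chi\|_\infty+C_*(\delta+1/T),$$
where $C_*$ is independent of $\delta$ and $T$.

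Choose first $\bar\nu$, then $d$, and then $\delta$ small. We can arrange that $e\le\tau$, that $\zeta\bar\nu^2/2\le\tau$, and that $p\le\frac1{k+1}+\tau$ for all large $T$. Thus
$$\mathcal V\le\frac2{k+1}+3\tau,\qquad\mathcal V_{\rm unif}\ge1-2\tau.$$
Since $\tau$ is arbitrary, the constant is optimal. ∎

## 4 Discussion

In two dimensions, under the respective hypotheses of Theorems 3.2 and 3.4, the results read as follows.

| Objective | Uniform controls | All controls, up to constants |
|---|---|---|
| Minimize $J$, with $\lambda_2>0$ | at least $cT$ | $\sqrt T+(\sqrt\delta+d^{1/3})T$ |
| Prevent an outbreak with least effort | at least $cT$ | $\log T+(\delta+d^{1/2})T$ |

The exponents have a simple informal explanation. A refuge of volume $\theta$ loses individuals at rate $\delta+d\,\theta^{-2/n}$, and filling it in the available time adds a rate $1/T$. It gains individuals at a rate proportional to $\theta\langle N^*\rangle$. Balancing these rates and minimizing $\theta+\langle N^*\rangle$ gives the first row.

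To prevent an outbreak, the noncompliant population need only stay below a fixed level on average. The refuge can then shrink like $1/t$ until leakage stops it, which gives the second row. The lower bounds show that moving, pulsed or finely divided refuges improve on these constructions by at most a constant factor.

Corollary 3.3 bears on the segregation question in [4]. Although no control acts directly on movement, for small $\varepsilon$ every nearly optimal control keeps almost the whole population, on average over time, in a small and predominantly compliant region. This requires unequal mobilities, whereas the simulations in [4] use equal ones.

The savings in Theorem 3.2 also depend on two modeling choices:

1. **Controls are paid for per unit area.** If the per capita cost $\iint\mu^2\rho$ is added to $J$, then $\langle\mu N\rangle\le(M\langle\mu^2\rho\rangle)^{1/2}$. By (9), the cost is then at least $cT$ for small $\sigma$.
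2. **The spread of noncompliance can be halted completely.** If $\mu$ is capped at a fixed level below $\bar\mu$, then (3) gives $\langle N\rangle\le C(\sigma+\langle\nu\rangle)$. Again the cost is at least $cT$ for small $\sigma$.

These choices therefore deserve attention before the model is used to compare policies in populations with unequal mobilities.

## 5 Conclusion & Future Work

For long horizons and slow demography, we have found the order of the optimal cost in the model of [4] when noncompliance is penalized. For small initial infections and slowly moving compliant individuals, we have also found the order of the least effort which prevents an outbreak. Under (H) with $K\ge4$, the largest possible gain from spatial targeting is exactly $(1+\sqrt K)/2$.

Several questions remain. For $1<K<4$, Theorem 3.5 gives the constant $3/2$, and we do not know whether it can be replaced by $(1+\sqrt K)/2$. We have not identified the leading constants in Theorems 3.2 and 3.4, which would require finding the best shape and position of the refuge. Finally, the model places no limit on crowding, and it would be useful to know how a congestion cost changes the exponents.

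## References

[1] L. J. S. Allen, B. M. Bolker, Y. Lou and A. L. Nevai. Asymptotic profiles of the steady states for an SIS epidemic reaction-diffusion model. *Discrete Contin. Dyn. Syst.* 21 (2008), 1–20.

[2] S. Aniţa and V. Capasso. Reaction-diffusion systems in epidemiology. arXiv:1703.02760.

[3] M. Bongarti, L. D. Galvan, L. Hatcher, M. R. Lindstrom, C. Parkinson, C. Wang and A. L. Bertozzi. Alternative SIAR models for infectious diseases and applications in the study of non-compliance. *Math. Models Methods Appl. Sci.* 32 (2022).

[4] M. Bongarti, C. Parkinson and W. Wang. Optimal control of a reaction-diffusion epidemic model with noncompliance. arXiv:2407.17298.

[5] K. Castellano and R. B. Salako. Multiplicity of endemic equilibria for a diffusive SIS epidemic model with mass-action. arXiv:2307.15155.

[6] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80 (1958), 931–954.

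[7] C. Ngo, C. Parkinson and W. Wang. Optimal control of an SIR model with noncompliance as a social contagion. arXiv:2509.09075.

[8] C. Parkinson and W. Wang. Analysis of a reaction-diffusion SIR epidemic model with noncompliant behavior. *SIAM J. Appl. Math.* 83 (2023).

[9] M. Pierre. Global existence in reaction-diffusion systems with control of mass: a survey. *Milan J. Math.* 78 (2010), 417–455.

[10] R. Salako and Y. Wu. On degenerate reaction-diffusion epidemic models with mass action or standard incidence mechanism. arXiv:2311.06434.

[11] Y. Wu and X. Zou. Asymptotic profiles of steady states for a diffusive SIS epidemic model with mass action infection mechanism. *J. Differential Equations* 261 (2016), 4424–4447.
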